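# Semidefinite contraction of composite-action Markov decision processes with arbitrary switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a composite-action Markov decision process (CMDP), a deterministic switch of mode is followed by a stochastic second decision. With $k_1$ and $k_2$ choices for the two decisions, the contracted linear programming model of Zhang, Li, Yan and Zhang has $k_1+k_2$ inequalities per state. We show that, for arbitrary real rewards, there is an exact semidefinite model of order $O(\sqrt{k_1}\log^7(2k_1)+k_2)$ per state. Here the order is the number of rows of the matrix variable, and equations are not counted. More generally, every system of $m$ difference constraints on $n$ variables, with at most one constraint per ordered pair, has an exact semidefinite formulation of order $O(\sqrt{mn}\log^7(2+m/n))$. In particular, the dual polyhedron of every $n\times n$ transportation problem has one of order $O(n^{3/2}\log^7 n)$. If the costs form a symmetric metric and may be relaxed by a factor $1+\varepsilon$, order $O(n\varepsilon^{-1/2}\log(2/\varepsilon))$ suffices. These are results on the existence of formulations, and no gain in running time is claimed.

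**Mathematics Subject Classification.** 90C40, 90C22, 90C05, 52B12.

**Keywords.** Markov decision process, switching cost, semidefinite programming, extended formulation, optimal transport.

## 1. Introduction

The linear program of a discounted Markov decision process has one inequality for each state and action [14]. It therefore grows quickly when an action consists of several decisions. Zhang *et al.* [19] considered a deterministic decision followed by a stochastic one. Under an accessibility condition and a triangle inequality, they reduced the number of inequalities per state from the product $k_1k_2$ to the sum $k_1+k_2$. Guestrin *et al.* [11] shortened the linear programs of factored processes by variable elimination. Auricchio *et al.* [3] obtained small flow models for transportation problems on grids with separable costs. Each of these reductions splits a decision into parts. None applies to a single decision whose costs are given by an unstructured table.

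The size of a formulation has also been studied for its own sake. Yannakakis [18] characterized the least number of inequalities in a linear formulation with auxiliary variables, and Gouveia *et al.* [8] extended his theorem to semidefinite formulations. The theta body of Grötschel *et al.* [10] describes the stable set polytope of a perfect graph on $n$ vertices with one matrix of order $n+1$. For a bipartite graph, this matrix replaces up to $n^2/4$ inequalities in two variables, all with the same right-hand side. Aprile *et al.* [2] gave linear formulations of size $O(n^2/\log n)$ for the bipartite case, and examples that need size $\Omega(n\log n)$. Both upper bounds use the equality of the right-hand sides. To our knowledge, no linear or semidefinite formulation of size $O(n^{2-\gamma})$ with $\gamma>0$ was known for arbitrary right-hand sides.

We ask whether an exact model must pay for every available switch. Consider a server with $n$ working modes and a cost $c_{ij}$ for changing from mode $i$ to mode $j$. The contracted model then contains the $n(n-1)$ difference constraints $x_j-x_i\le c_{ij}$. Our main result, Theorem 4.3, replaces them by one semidefinite constraint of order $O(n^{3/2}\log^7n)$. The formulation is exact, and its order does not depend on the magnitude, precision or structure of the costs. For symmetric metrics we also obtain $(1+\varepsilon)$-approximate formulations of order linear in $n$.

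The proof of the main result uses a theorem on fair committee selection, due to Cheng *et al.* [5] and Jiang *et al.* [12]. The inequalities act as voters and elect a few reference points. At every vertex of the polyhedron, most inequalities then have at least as much slack as at their own reference point, and for these inequalities the costs can be removed by a translation. The remaining inequalities change from vertex to vertex. We give a construction that corrects all of them exactly with a small set of shared coordinates.

Section 2 recalls the CMDP, and Section 3 states the programming models. Section 4 proves the exact result and compares the models. Section 5 treats approximate models, and Section 6 concludes.

## 2. The model of composite-action Markov decision process

### 2.1. Formulation

We use the model of [19] with shorter notation. The state space is a finite product $S=S_1\times S_2$, and we call the elements of $S_1$ modes. In state $(i,z)$, a first sub-action $a\in A_1(i)$ earns $r_1(i,z;a)$ and changes the mode to $j=H_1(i,a)$. A second sub-action $b\in A_2(z)$ then earns $r_2(j,z;b)$, and the next state is $(j,z')$ with probability $P(z'\mid j,z;b)$.

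The sets $A_1(i)$ and $A_2(z)$ are nonempty and have at most $k_1$ and $k_2$ elements, respectively. Rewards are discounted by $\beta\in(0,1)$ per epoch, and $V_\beta$ denotes the optimal value function. All logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### 2.2. An illustrative example

Suppose that a station has $n$ modes, divided into two equal groups. A switch between the groups costs 1, and a switch within a group costs 2. These costs form a metric. For a fixed queue content $z$, the values $x_i=V_\beta(i,z)$ satisfy $x_j-x_i\le c_{ij}$.

If the inequality for one ordered pair in different groups is deleted, the others only imply $x_j-x_i\le3$. Hence every subsystem that is accurate within a factor smaller than 3 keeps at least $n^2/2$ inequalities. This is the usual obstruction to sparse spanners [1]. A further contraction therefore requires new variables.

## 3. Linear and semidefinite programming models for CMDP processes

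A set $Q\subseteq\mathbb R^n$ has a *semidefinite formulation of order $N$* if it is the projection onto $x$ of the solutions $(x,y,Y)$ of a system of linear equations, where $y$ is a free vector and $Y\succeq0$ is a real symmetric $N\times N$ matrix. A linear inequality has order one. Orders add under intersection, and they do not increase under projection or affine substitution. Thus the order extends the count of inequalities used in [19].

Each of the following models minimizes $\sum_{(i,z)\in S}V(i,z)$. The constraints range over all states and admissible sub-actions, with $j=H_1(i,a)$ wherever $a$ occurs.

- *Traditional Linear Programming Model (TLPM):*

$$V(i,z)\ge r_1(i,z;a)+r_2(j,z;b)+\beta\sum_{z'}P(z'\mid j,z;b)V(j,z').\tag{3.1}$$

Every feasible $V$ satisfies $V\ge V_\beta$, and $V_\beta$ is the unique optimal solution [14].

- *Contracted Linear Programming Model (CLPM), with interim values $U$:*

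$$V(i,z)\ge r_1(i,z;a)+U(j,z),\tag{3.2}$$

$$U(j,z)\ge r_2(j,z;b)+\beta\sum_{z'}P(z'\mid j,z;b)V(j,z').\tag{3.3}$$

Eliminating $U$ gives exactly (3.1). The model in [19] is the case $U=V$, which is valid under the conditions of that paper. Keeping $U$ makes those conditions unnecessary. If several first sub-actions in a state lead to the same mode, we retain only one with the largest reward.

- *Semidefinite Programming Model (SDPM):* keep (3.3), and replace (3.2) by

$$V(i,z)-r_1(i,z;a)-U(j,z)=w_{i,z,a}^{\mathsf T}Y_z\,w_{i,z,a},\qquad Y_z\succeq0.\tag{3.4}$$

The vectors $w_{i,z,a}$ are fixed data. For any choice of them, (3.4) implies (3.2). Our task is to choose them in a small dimension without losing any feasible solution.

For each $z$, constraints (3.2) form a *difference system*

$$\mathcal D=\{x\in\mathbb R^n:\ s_e(x)\ge0\ \text{ for all }e\in E\},\qquad s_e(x)=c_e+x_i-x_j\ \text{ for }e=(i,j).\tag{3.5}$$

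Here $E$ is a set of $m$ ordered pairs of distinct indices, called arcs, and the $c_e$ are real numbers.

The case $c=0$ is classical. For $\lambda\in\mathbb R$, let $\chi(\lambda)\in L^2(\mathbb R)$ be the indicator function of the interval between $0$ and $\lambda$. Then

$$\|\chi(\lambda)-\chi(\lambda')\|^2=|\lambda-\lambda'|.\tag{3.6}$$

This is the standard embedding of the line as a metric of negative type [15]. It gives a conic counterpart of the theta body of a bipartite graph.

**Lemma 3.1.** *If $c=0$, then $\mathcal D$ has a semidefinite formulation of order $n$.*

*Proof.* Impose $x_i-x_j=Y_{ii}+Y_{jj}-2Y_{ij}$ for $(i,j)\in E$. The right-hand sides are nonnegative when $Y\succeq0$. Conversely, if $x\in\mathcal D$, then the Gram matrix of $\chi(x_1),\dots,\chi(x_n)$ satisfies the equations by (3.6). □

## 4. Theoretical analysis of the SDPM model

### 4.1. Reference points

The following theorem is a version of the approximately stable committee theorem of Jiang *et al.* [12]. Its proof uses the stable lotteries of [5] and the iterated rounding of [12]. We include it for completeness.

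**Theorem 4.1.** *Let $\mathcal P$ be a nonempty finite set, let $s_e$ $(e\in E)$ be $m$ real functions on it, and let $\tau\ge2$ be an integer. One can assign a point $p(e)\in\mathcal P$ to each $e$, using at most $\tau\lceil\log\tau\rceil$ different points, so that*

$$\big|\{e\in E:\ s_e(x)<s_e(p(e))\}\big|\le 5m/\tau\qquad\text{for every }x\in\mathcal P.$$

*Proof.* Fix $F\subseteq E$. For a tuple $\mathbf p\in\mathcal P^\tau$, let $s_e(\mathbf p)$ be the minimum of $s_e$ over its entries. Consider the finite zero-sum game in which one player chooses $\mathbf p$, the other chooses $x$, and the first pays the number of $e\in F$ with $s_e(x)<s_e(\mathbf p)$.

Against any distribution of $x$, the first player can draw $\tau$ independent points from the same distribution. Among $\tau+1$ independent draws, a given one is the strict minimizer of $s_e$ with probability at most $1/(\tau+1)$. By the minimax theorem, there is a random tuple $\mathbf p$ with

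$$\sum_{e\in F}\Pr[s_e(x)<s_e(\mathbf p)]\le |F|/\tau\qquad\text{for every }x\in\mathcal P.\tag{4.1}$$

Let $\mu_e$ be a median of $s_e(\mathbf p)$. Since $\Pr[s_e(\mathbf p)\le\mu_e]\ge1/2$, some outcome $\mathbf p^*$ satisfies $s_e(\mathbf p^*)\le\mu_e$ on a set $F'\subseteq F$ with $|F'|\ge|F|/2$. For $e\in F'$, let $p(e)$ be an entry of $\mathbf p^*$ that minimizes $s_e$.

If $e\in F'$ and $s_e(x)<s_e(p(e))$, then $s_e(x)<\mu_e$, so $e$ contributes at least $1/2$ to (4.1). For each $x$ there are therefore at most $2|F|/\tau$ such elements.

Start with $F=E$, and repeat on the unassigned elements for $\lceil\log\tau\rceil$ rounds. The sizes of the successive sets $F$ sum to at most $2m$, so these rounds contribute at most $4m/\tau$. At most $m/\tau$ elements remain. Assign them to any point already chosen. □

### 4.2. Shared coordinates

Let $\delta_e=s_e(p(e))$ and $f_e=s_e(x)-\delta_e$. The arcs with a common reference point form a class. For each class, (3.6) provides vectors $d_e$ with $\|d_e\|^2=|f_e|$, at the cost of $n$ coordinates. We want to write

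$$s_e(x)=\|d_e+\sqrt{\delta_e}\,z_e\|^2$$

with a unit vector $z_e$. When $f_e\ge0$, any unit vector orthogonal to $d_e$ will do. For the few arcs with $f_e<0$, the vector $z_e$ must cancel part of $d_e$. The next theorem produces all the $z_e$ as fixed sums of a small number of vectors.

**Theorem 4.2.** *Let $2\le T\le\sigma$ and $k\ge1$ be integers. Let a set $E$ be partitioned into $T$ possibly empty classes of at most $k$ elements, and let $\alpha(e)\in[T]$ be the class of $e$. Let $\mathcal B$ be a family of at most $2^\sigma$ subsets of $E$, each with at most $k$ elements. Then there are vectors $\theta_e\in\{0,1\}^N$ $(e\in E)$, with*

$$N=O\big((k+T\sigma\log^2T)\log^5T\big),$$

*that have the following property. Let $B\in\mathcal B$, let $\mathcal H_1,\dots,\mathcal H_T$ be real Hilbert spaces, and let unit vectors $\zeta_e\in\mathcal H_{\alpha(e)}$ be given for $e\in B$. Then there are a Hilbert space $\mathcal H\supseteq\bigoplus_\alpha\mathcal H_\alpha$ and a linear map $Z:\mathbb R^N\to\mathcal H$ such that*

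1. *$Z\theta_e=\zeta_e$ for $e\in B$;*
2. *$Z\theta_e$ is a unit vector orthogonal to $\mathcal H_{\alpha(e)}$ for $e\notin B$.*

*Proof.* The combinatorial tools are two-level hashing, as in Fredman *et al.* [6], and unique neighbours in an expander, as in Sipser and Spielman [17]. We call the elements of $E$ arcs. Put

$$t=16+\lceil2\log T\rceil,\qquad \nu=\Big\lceil\frac{\sigma}{t}+\frac{k}{Tt^3}\Big\rceil,\qquad K=2Tt^3\nu,\qquad D=2^{33}K.$$

Then $K\ge k$, $K\ge T^2t^2$ and $K=O(k+T\sigma t^2)$. Also $|E|\le Tk$.

**(1) Buckets.** Take $t$ tables with $D$ buckets each. In each table, place each class by a uniformly random injection, independently over tables and classes. Every arc then lies in $t$ buckets, and every bucket contains at most one arc of each class. Write $\Gamma(F)$ for the set of buckets that contain an arc of $F$.

We claim that, for some outcome and after at most $K$ arcs are set aside, the following properties hold.

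- (P1) Two distinct arcs share at most one bucket.
- (P2) For each arc $e$ and class $\alpha$, at most $t/8$ buckets of $e$ contain an arc of class $\alpha$ other than $e$.
- (P3) If $|F|\le K$, then $|\Gamma(F)|\ge\frac{15}{16}t|F|$.
- (P4) For each $B\in\mathcal B$, at most $t^2\nu$ arcs of $B$ lie in a bucket that contains more than $t$ arcs of $B$.

The expected number of arcs involved in a violation of (P1) is at most $|E|^2t^2/D^2\le2^{-66}K$. An arc violates (P2) with probability at most

$$T\,2^t(k/D)^{t/8}\le T2^{-t}\le2^{-16}/T,$$

so the expected number of such arcs is at most $2^{-16}K$. With probability at least $0.99$, at most $K$ arcs are of either kind. These are the arcs that we set aside.

When the placements are revealed one at a time, each is conditionally uniform on at least $D-k\ge D/2$ buckets. A set of $f\le K$ arcs violates (P3) only if more than $tf/16$ of its placements repeat one of its earlier buckets. Since $t\ge16$, this has probability at most

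$$2^{tf}(2f/D)^{tf/16}\le2^{-tf}(f/K)^f.$$

There are at most $(3TK/f)^f$ such sets. Thus (P3) fails with probability at most $\sum_{f\ge1}(3T2^{-t})^f<0.01$.

If (P4) fails for $B$, then in some table more than $t\nu$ arcs of $B$ lie in buckets with more than $t$ arcs of $B$. Some $\nu$ buckets of that table then contain at least $t\nu$ arcs of $B$. For a fixed $B$ and table, this has probability at most

$$\binom D\nu\binom{k}{t\nu}\Big(\frac{2\nu}{D}\Big)^{t\nu}\le\Big(\frac{3D}{\nu}\Big)^{\nu}\Big(\frac{6k}{tD}\Big)^{t\nu}\le2^{(36+2t)\nu}\,2^{-33t\nu}\le2^{-2t\nu}.$$

Here we used $D/\nu=2^{34}Tt^3$, $T\le2^t$ and $t^3\le2^t$. As $t\nu\ge\sigma$, the sum over all $B$ and all tables is at most $t2^{-t}<0.01$. Deleting arcs preserves (P3) and (P4), so the claim follows.

Give each arc that was set aside a coordinate of its own, on which $Z$ can be prescribed freely. We ignore these arcs from now on.

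We record one consequence of (P3). If $|F|\le K$, at least $2|\Gamma(F)|-t|F|\ge\frac78t|F|$ buckets contain exactly one arc of $F$. If $F$ is nonempty, some arc therefore has at least $7t/8$ such buckets. Placing that arc last and repeating gives:

- (P5) Every set of at most $K$ arcs can be ordered so that each arc has at least $7t/8$ buckets that contain no earlier arc of the set.

**(2) The vectors $\theta_e$.** A random map $[T]\to[(t+1)^2]$ is injective on a given set of at most $t+1$ elements with probability greater than $1/2$. There are at most $(T+1)^{t+1}$ such sets. Hence there is a family $\Phi$ of $\lceil(t+1)\log(T+1)\rceil=O(t^2)$ maps that contains an injective map for each of these sets.

A *slot* is a triple $(g,\varphi,q)$, where $g$ is a bucket, $\varphi\in\Phi$ and $q\in[(t+1)^2]$. The slots are the coordinates of $\mathbb R^N$. Define $\theta_e$ as the indicator vector of

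$$\{(g,\varphi,\varphi(\alpha(e))):\ g\text{ contains }e,\ \varphi\in\Phi\}.$$

Including the coordinates from part (1), we have $N\le K+tD|\Phi|(t+1)^2=O(Kt^5)$, as required. Nothing so far depends on the choice of $B\in\mathcal B$.

**(3) Allocation of slots for a given $B$.** Let $X$ consist of the arcs of $B$ counted in (P4), and let $R=B\setminus X$. Every bucket contains at most $t$ arcs of $R$.

Start with $W=X$. While some arc outside $R\cup W$ has more than $t/8$ buckets in $\Gamma(W)$, add it to $W$. If $X$ is empty, nothing is added. Otherwise, after $|X|$ additions we would have $|W|=2|X|\le K$ and

$$|\Gamma(W)|<t|X|+\tfrac78t|X|=\tfrac{15}{16}t|W|,$$

contrary to (P3). Hence the process stops with $|W|\le2t^2\nu$.

Let $J$ be the set of arcs outside $R\cup W$ that have a bucket in $\Gamma(W)$. A bucket contains at most $T$ arcs, so $|J|\le Tt|W|\le K$.

Order $W$ and $J$ separately by (P5). Each bucket in $\Gamma(W)$ is *owned* by its first arc of $W$. Each bucket in $\Gamma(J)\setminus\Gamma(W)$ is owned by its first arc of $J$. An arc of $W$ owns at least $7t/8$ buckets. An arc of $J$ owns at least $7t/8-t/8=3t/4$ buckets.

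In a bucket $g$, the arcs of $R$ and the owner, if there is one, are at most $t+1$ arcs of different classes. Choose $\varphi_g\in\Phi$ injective on these classes. Call the slots $(g,\varphi_g,q)$ *active*, and let $Z$ vanish on all other slots.

Every arc now has exactly one active slot in each of its $t$ buckets, and $Z\theta_e$ is the sum of the vectors placed in these slots. Within a bucket, the owner and the arcs of $R$ have distinct active slots. We say that the owner also owns its active slot in that bucket.

**(4) The vectors in the slots.** Let $\mathcal K_\alpha=\mathcal H_\alpha\otimes\mathbb R^t$ for $\alpha\in[T]$, and let $\mathbf 1_1,\dots,\mathbf 1_t$ be the standard basis of $\mathbb R^t$. Identify $\mathcal H_\alpha$ with a subspace of $\mathcal K_\alpha$ through the isometry

$$v\mapsto t^{-1/2}\sum_{h=1}^t v\otimes\mathbf 1_h.\tag{4.2}$$

Let $\mathcal H$ be the orthogonal sum of $\mathcal K_1,\dots,\mathcal K_T$, a space $\mathcal K_0$ with an infinite orthonormal basis, and one plane $\Pi_e$ for each $e\in J$. A *fresh* vector is a basis vector of $\mathcal K_0$ that has not been used before. There are four types of active slots.

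- (a) The slot of an arc $e\in R$ in table $h$ receives $t^{-1/2}\zeta_e\otimes\mathbf 1_h$.
- (b) A slot owned by $e\in J$ receives a vector of length $t^{-1/2}$ in $\Pi_e$. Its direction is fixed below.
- (c) A slot owned by $e\in W$ receives a vector constructed below.
- (d) Every other active slot receives $t^{-1/2}$ times a fresh vector.

By (4.2), $Z\theta_e=\zeta_e$ for all $e\in R$. We also have the following fact, whatever directions are chosen in (b).

$(*)$ *Let $e\notin R$. The vectors in the active slots of $e$ that are neither owned by $e$ nor of type (c) have length $t^{-1/2}$. They are orthogonal to each other and to $\mathcal K_{\alpha(e)}$.*

Indeed, the vectors of type (a) come from different tables. Each belongs to another arc in a bucket of $e$, and hence to another class. The vectors of type (b) have different owners, by (P1). The vectors of type (d) are fresh.

*Arcs of $W$.* We treat these arcs in their order and maintain the following invariant. Every vector of type (c) lies in $\bigoplus_{\alpha=0}^T\mathcal K_\alpha$, has length at most $4/t$, and is orthogonal to $\mathcal K_{\alpha(e')}$ for every arc $e'$ in its bucket other than the owner.

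The target of $e\in W$ is $\zeta_e$ if $e\in X$, and a fresh vector otherwise. The arc $e$ has at most $t/8$ active slots that it does not own. They lie in buckets owned by earlier arcs of $W$, so their vectors are already defined and none is of type (b). Let $\rho$ be the target minus the sum of these vectors. By $(*)$ and the invariant,

$$\|\rho\|\le1+1+\frac t8\cdot\frac4t=\frac52.$$

Write $\rho=\sum_{\alpha=0}^T\rho_\alpha$ with $\rho_\alpha\in\mathcal K_\alpha$. Let $O_0$ be the set of buckets owned by $e$. For $\alpha\ge1$, let $O_\alpha\subseteq O_0$ consist of those that contain no arc of class $\alpha$ other than $e$. By (P2), $|O_\alpha|\ge3t/4$ for all $\alpha$. In the active slot of $e$ in the bucket $g\in O_0$, place

$$\sum_{\alpha:\ g\in O_\alpha}\frac{\rho_\alpha}{|O_\alpha|}.$$

The $\rho_\alpha$ are orthogonal, so this vector has length at most $\frac4{3t}\cdot\frac52<\frac4t$. The definition of $O_\alpha$ gives the orthogonality required by the invariant. The new vectors sum to $\rho$, so $Z\theta_e$ equals its target. Since $W\cap B=X$, every arc of $W$ satisfies the theorem.

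*Arcs of $J$.* Let $e\in J$, and let $y_e$ be the sum of the vectors in the active slots of $e$ that it does not own. There are at most $t/4$ such slots, and at most $t/8$ of them are of type (c). By $(*)$ and the invariant, $y_e$ is orthogonal to $\mathcal K_{\alpha(e)}$, and

$$\|y_e\|\le\sqrt{\tfrac14}+\frac t8\cdot\frac4t=1.$$

Moreover, $y_e$ is orthogonal to $\Pi_e$. Its length does not depend on the directions chosen in (b), because each other plane contributes at most one vector, which is orthogonal to all the other summands.

The arc $e$ owns $t_e\ge3t/4$ slots. A sum of $t_e\ge2$ vectors of length $t^{-1/2}$ in a plane can have any length between $0$ and $t_et^{-1/2}\ge1$. Choose the vectors of $e$ so that their sum has squared length $1-\|y_e\|^2$. Then $Z\theta_e$ is a unit vector orthogonal to $\mathcal K_{\alpha(e)}$.

*Remaining arcs.* An arc outside $R\cup W\cup J$ is not in $B$, owns no slot and has no slot of type (c). By $(*)$, $Z\theta_e$ is a unit vector orthogonal to $\mathcal K_{\alpha(e)}$. □

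### 4.3. Exactness of the semidefinite formulation

We can now prove the main result.

**Theorem 4.3.** *For arbitrary real costs $c_e$, the difference system (3.5) with $n$ variables and $m\ge1$ arcs has an exact semidefinite formulation of order*

$$M=O\big(\sqrt{mn}\,\log^7(2+m/n)\big),$$

*where the implied constant is absolute. More precisely, there are vectors $w_e\in\mathbb R^M$ such that*

$$\mathcal D=\{x:\ \text{there is }Y\succeq0\text{ with }s_e(x)=w_e^{\mathsf T}Yw_e\text{ for all }e\in E\}.\tag{4.3}$$

*Proof.* The right-hand side of (4.3) is contained in $\mathcal D$ for any vectors $w_e$. We may therefore assume that $\mathcal D\ne\emptyset$, and we only have to prove the other inclusion. Put

$$\ell=\lceil\log(4+4m/n)\rceil,\qquad\tau=\big\lfloor\sqrt{m/n}\,/\ell^2\big\rfloor.$$

If $\tau<2$, then $m\le2\ell^2\sqrt{mn}$, and the standard basis of $\mathbb R^m$ can serve as the $w_e$. Assume that $\tau\ge2$. Then $n\le m\le n^2$ and $\tau\le n$.

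**(1) The formulation.** Let $\mathcal P$ contain one point from each minimal face of $\mathcal D$. The decomposition theorem for polyhedra [16, Chapter 8] gives

$$\mathcal D=\operatorname{conv}\mathcal P+\mathcal C,\qquad\mathcal C=\{y:\ y_i\ge y_j\text{ for all }(i,j)\in E\}.\tag{4.4}$$

A minimal face is determined by at most $n$ tight inequalities. Hence

$$|\mathcal P|\le\sum_{q\le n}\binom mq\le(3m/n)^n\le2^{n\ell}.$$

Apply Theorem 4.1 to $\mathcal P$, and put $k=\lceil5m/\tau\rceil$. Group the arcs by their reference point, and split the groups into classes of at most $k$ arcs. This can be done with at most $\tau\lceil\log\tau\rceil+m/k\le\tau\ell$ classes. Add empty classes to obtain exactly $T=\tau\ell$. Let $p^\alpha\in\mathcal P$ be the reference point of class $\alpha$, chosen arbitrarily if the class is empty. Define

$$\delta_e=s_e(p^{\alpha(e)})\ge0,\qquad B(x)=\{e:\ s_e(x)<\delta_e\}.$$

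Each $B(x)$ with $x\in\mathcal P$ has at most $k$ elements. Theorem 4.2 applies to the family of these sets, with $\sigma=n\ell\ge T$. Since $\log T=O(\ell)$, it gives vectors $\theta_e\in\mathbb R^N$ with

$$N=O\big((m/\tau+\tau n\ell^4)\ell^5\big)=O(\sqrt{mn}\,\ell^7).$$

For an arc $e=(i,j)$ of class $\alpha$, define

$$w_e=\big(\mathbf 1_{\alpha,i}-\mathbf 1_{\alpha,j},\ \sqrt{\delta_e}\,\theta_e,\ \mathbf 1_i-\mathbf 1_j\big)\in\mathbb R^{Tn}\oplus\mathbb R^N\oplus\mathbb R^n,$$

where $\mathbf 1$ denotes a standard basis vector. The dimension $M=Tn+N+n$ satisfies the stated bound.

**(2) Points of $\mathcal P$.** Fix $x\in\mathcal P$. Let each $\mathcal H_\alpha$ be a copy of $L^2(\mathbb R)$, and put $u_{\alpha,i}=\chi(x_i-p_i^\alpha)\in\mathcal H_\alpha$. For $e=(i,j)$ of class $\alpha$, let

$$d_e=u_{\alpha,i}-u_{\alpha,j},\qquad f_e=s_e(x)-\delta_e=(x_i-p_i^\alpha)-(x_j-p_j^\alpha).$$

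By (3.6), $\|d_e\|^2=|f_e|$.

If $e\in B(x)$, then $-\delta_e\le f_e<0$, because $s_e(x)\ge0$. Hence $|f_e|\le\sqrt{\delta_e}\,\|d_e\|$, and there is a unit vector $\zeta_e\in\mathcal H_\alpha$ with

$$\sqrt{\delta_e}\,\langle d_e,\zeta_e\rangle=f_e.$$

Let $Z$ be the map that Theorem 4.2 provides for these vectors. Let $Y_x$ be the Gram matrix of the $Tn$ vectors $u_{\alpha,i}$, the images under $Z$ of the $N$ standard basis vectors, and $n$ zero vectors. Every $Z\theta_e$ is a unit vector, so

$$w_e^{\mathsf T}Y_xw_e=\|d_e+\sqrt{\delta_e}\,Z\theta_e\|^2=|f_e|+\delta_e+2\sqrt{\delta_e}\,\langle d_e,Z\theta_e\rangle.$$

For $e\notin B(x)$, we have $f_e\ge0$ and the last term is zero. For $e\in B(x)$, we have $|f_e|=-f_e$ and the last term is $2f_e$. In both cases the value is $\delta_e+f_e=s_e(x)$.

**(3) All points of $\mathcal D$.** For $y\in\mathcal C$, let $Y'_y$ be the Gram matrix of $Tn+N$ zero vectors followed by $\chi(y_1),\dots,\chi(y_n)$. Then $w_e^{\mathsf T}Y'_yw_e=y_i-y_j$ for $e=(i,j)$.

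By (4.4), any point of $\mathcal D$ has the form $\sum_{x\in\mathcal P}\lambda_xx+y$, with convex weights $\lambda_x$ and $y\in\mathcal C$. The positive semidefinite matrix $\sum_x\lambda_xY_x+Y'_y$ satisfies the equations in (4.3) at this point. □

Theorem 4.3 applies directly to optimal transport. For any real $n\times n$ cost matrix with $n\ge2$, the dual polyhedron $\{(u,v):u_i+v_j\le c_{ij}\}$ is a difference system in $(-u,v)$. It thus has a formulation of order $O(n^{3/2}\log^7n)$. The supplies and demands enter only the objective function, so one formulation serves all of them.

For CMDP processes we obtain the following statement.

**Theorem 4.4.** *For every CMDP of Section 2.1, the vectors in (3.4) can be chosen so that the SDPM model has order*

$$O\big(|S|(\sqrt{k_1}\log^7(2k_1)+k_2)\big)$$

*and has the same feasible functions $V$ as the TLPM model. In particular, its unique optimal $V$ is $V_\beta$.*

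*Suppose in addition that $P(z'\mid j,z;b)=\widetilde P(z'\mid j,H_2(z,b))$ for a kernel $\widetilde P$ and a map $H_2$ with values in $S_2$. Then the same set of functions has a formulation of order*

$$O\big(|S|(\sqrt{k_1}\log^7(2k_1)+\sqrt{k_2}\log^7(2k_2))\big).$$

*Proof.* For fixed $z$, (3.2) is a difference system with $2|S_1|$ variables and at most $k_1|S_1|$ arcs. Apply Theorem 4.3 for each $z$, and add the at most $k_2|S|$ inequalities (3.3). The feasible pairs $(V,U)$ are unchanged, and their projection onto $V$ is described by (3.1).

Under the additional assumption, introduce free variables by the equations

$$U'(j,y)=\beta\sum_{z'}\widetilde P(z'\mid j,y)V(j,z'),\qquad(j,y)\in S.$$

Then (3.3) reads $U(j,z)\ge r_2(j,z;b)+U'(j,H_2(z,b))$. For fixed $j$, keep the strongest inequality for each pair of variables. This is a difference system with $2|S_2|$ variables and at most $k_2|S_2|$ arcs, and Theorem 4.3 applies again. □

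The additional assumption says that the second sub-action affects the transition only through a deterministic intermediate state. It holds in a queueing system in which the selected job leaves the queue and the subsequent arrivals do not depend on that selection.

### 4.4. Comparison of the models

Table 1 lists the orders of the three models.

TABLE 1. Order per state.

| Model | Order divided by $\lvert S\rvert$ |
|---|---|
| TLPM | at most $k_1k_2$ |
| CLPM | at most $k_1+k_2$ |
| SDPM | $O(\sqrt{k_1}\log^7(2k_1)+k_2)$ |

When all $n$ modes are mutually accessible, as assumed in [19], the switching part falls from about $n^2$ to $O(n^{3/2}\log^7n)$ for each $z$. In the other direction, every semidefinite formulation of a polytope of dimension $d\ge1$ has order at least $d+1$ [9]. For metric costs, fixing one variable in (3.5) gives a polytope of dimension $n-1$. The worst-case order therefore lies between $n$ and $O(n^{3/2}\log^7n)$.

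The comparison concerns the order only. The SDPM model still has one equation per arc, and its matrices may have more entries than the CLPM model has inequalities. The constants in our proof are large, and we have not shown that the reference points can be found in polynomial time.

## 5. Approximate models of linear order

We now allow the costs to be relaxed by a factor $1+\varepsilon$. Write $\mathcal D(c)$ for (3.5). We first treat costs that are small multiples of a common unit.

**Lemma 5.1.** *Let $\eta>0$, and let $\Lambda\ge0$ be an integer. If all $c_e$ belong to $\{0,\eta,\dots,\Lambda\eta\}$, then $\mathcal D(c)$ has a semidefinite formulation of order $2n\lceil\sqrt{\Lambda+1}\,\rceil$.*

*Proof.* Put $L=\lceil\sqrt{\Lambda+1}\,\rceil$, and write $c_e=\eta(La+b)$ with integers $0\le a,b<L$. The inequality of $e=(i,j)$ becomes $x_i+\eta La\ge x_j-\eta b$. These inequalities form a system with zero costs in $2nL$ affine functions of $x$. Apply Lemma 3.1. □

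The next proof combines this lemma with the net hierarchies used by Chan *et al.* [4] and Gao *et al.* [7] to build spanners. Their bounds need low dimension, because a spanner pays for every edge. Lemma 5.1 pays only for the endpoints, so no assumption on the dimension is needed here.

**Theorem 5.2.** *Let $c$ be a symmetric metric on $n\ge2$ points, let $E$ consist of all ordered pairs of distinct points, and let $0<\varepsilon\le1$. There is a set $Q$ with*

$$\mathcal D(c)\subseteq Q\subseteq\mathcal D((1+\varepsilon)c)$$

*that has a semidefinite formulation of order $O(n\varepsilon^{-1/2}\log(2/\varepsilon))$.*

*Proof.* Put $\Lambda=\lceil36/\varepsilon\rceil$. Choose an integer $h_0$ such that $\Lambda2^{h_0}$ is at most the smallest positive distance. Let $N_{h_0}=[n]$. For $h>h_0$, let $N_h$ be a maximal subset of $N_{h-1}$ whose points are more than $2^h$ apart. Each point of $N_{h-1}$ has a parent in $N_h$, possibly itself, at distance at most $2^h$.

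Define $Q$ by imposing, at every level $h\ge h_0$,

$$x_j-x_i\le2^h\lceil c_{ij}/2^h\rceil\qquad\text{for distinct }i,j\in N_h\text{ with }c_{ij}\le\Lambda2^h.\tag{5.1}$$

Only finitely many levels contain a constraint, and $\mathcal D(c)\subseteq Q$.

**(1) Accuracy.** Let $x\in Q$ and $i\ne j$. Choose $h$ with $\Lambda2^h/4<c_{ij}\le\Lambda2^h/2$. Then $h>h_0$. Let $i'$ and $j'$ be the ancestors of $i$ and $j$ in $N_h$.

By (5.1) at level $q-1$, the values of $x$ at a point of $N_{q-1}$ and at its parent differ by at most $2^q$. Summing over the levels shows that each of $c_{ii'}$, $c_{jj'}$, $|x_i-x_{i'}|$ and $|x_j-x_{j'}|$ is at most $2^{h+1}$.

Hence $c_{i'j'}\le c_{ij}+4\cdot2^h\le\Lambda2^h$. Either $i'=j'$, or (5.1) applies to this pair at level $h$. In both cases,

$$x_j-x_i\le4\cdot2^h+c_{i'j'}+2^h\le c_{ij}+9\cdot2^h\le(1+\varepsilon)c_{ij}.$$

**(2) Order.** Let $I_h$ be the set of points that occur in a constraint of level $h$, and put $\lambda=\lceil\log(2\Lambda)\rceil$. The points of $N_{h+\lambda}$ are more than $2\Lambda2^h$ apart. Therefore each point of $I_h\cap N_{h+\lambda}$ shares a constraint of level $h$ with a point of $N_h\setminus N_{h+\lambda}$, and different points have different partners. It follows that

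$$|I_h|\le2|N_h\setminus N_{h+\lambda}|.$$

Each point belongs to at most $\lambda$ of the sets $N_h\setminus N_{h+\lambda}$, so $\sum_h|I_h|\le2\lambda n$. Apply Lemma 5.1 at each level to the variables in $I_h$, with $\eta=2^h$. The total order is at most $4\lambda n\lceil\sqrt{\Lambda+1}\,\rceil$. □

Consider now a CMDP in which every switch is available, staying in a mode is free, and the switching costs form a symmetric metric for each $z$. Impose (3.3) with $U=V$, and require $V(\cdot,z)$ to lie in the corresponding set $Q$. This model has order $O(|S|(\varepsilon^{-1/2}\log(2/\varepsilon)+k_2))$.

Let $V^\varepsilon_\beta$ be the optimal value function when all switching costs are multiplied by $1+\varepsilon$. By [19, Theorem 4.2], $V_\beta$ satisfies (3.2) and (3.3) with $U=V$, so it is feasible. Every feasible $V$ satisfies the TLPM constraints for the increased costs, so $V\ge V^\varepsilon_\beta$. The optimal objective value therefore lies between $\sum_S V^\varepsilon_\beta$ and $\sum_S V_\beta$.

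## 6. Conclusions

The sum $k_1+k_2$ is not the limit of exact contraction for a CMDP once semidefinite constraints are allowed. For arbitrary real rewards, the contribution of the deterministic sub-action to the order falls to $\sqrt{k_1}$, up to a polylogarithmic factor in $k_1$. The underlying theorem holds for all difference systems. It gives exact formulations of order $O(n^{3/2}\log^7n)$ for switching constraints and for the dual polyhedra of transportation problems. For symmetric metrics and any fixed relative accuracy, order $O(n)$ suffices.

We leave open whether the exponent $3/2$ is optimal for exact formulations, and whether formulations of this order can be constructed in polynomial time.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, On sparse spanners of weighted graphs. *Discrete Comput. Geom.* **9** (1993) 81–100.

[2] M. Aprile, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia, Extension complexity of stable set polytopes of bipartite graphs. arXiv:1702.08741 (2017).

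[3] G. Auricchio, F. Bassetti, S. Gualandi and M. Veneroni, Computing Kantorovich–Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. In *Advances in Neural Information Processing Systems* **31** (2018).

[4] T.-H.H. Chan, A. Gupta, B.M. Maggs and S. Zhou, On hierarchical routing in doubling metrics. In *Proc. ACM–SIAM Symposium on Discrete Algorithms* (2005).

[5] Y. Cheng, Z. Jiang, K. Munagala and K. Wang, Group fairness in committee selection. In *Proc. ACM Conference on Economics and Computation* (2019).

[6] M.L. Fredman, J. Komlós and E. Szemerédi, Storing a sparse table with $O(1)$ worst case access time. *J. ACM* **31** (1984) 538–544.

[7] J. Gao, L.J. Guibas and A. Nguyen, Deformable spanners and applications. *Comput. Geom.* **35** (2006) 2–19.

[8] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38** (2013) 248–264.

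[9] J. Gouveia, R.Z. Robinson and R.R. Thomas, Polytopes of minimum positive semidefinite rank. *Discrete Comput. Geom.* **50** (2013) 679–699.

[10] M. Grötschel, L. Lovász and A. Schrijver, Relaxations of vertex packing. *J. Combin. Theory Ser. B* **40** (1986) 330–343.

[11] C. Guestrin, D. Koller, R. Parr and S. Venkataraman, Efficient solution algorithms for factored MDPs. *J. Artif. Intell. Res.* **19** (2003) 399–468.

[12] Z. Jiang, K. Munagala and K. Wang, Approximately stable committee selection. In *Proc. ACM Symposium on Theory of Computing* (2020).

[13] L. Lovász, On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* **25** (1979) 1–7. (The origin of the theta function used in [10].)

[14] M.L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York (1994).

[15] I.J. Schoenberg, Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* **44** (1938) 522–536.

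[16] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, Chichester (1986).

[17] M. Sipser and D.A. Spielman, Expander codes. *IEEE Trans. Inform. Theory* **42** (1996) 1710–1722.

[18] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** (1991) 441–466.

[19] Z. Zhang, S. Li, X. Yan and L. Zhang, A linear programming based approach for composite-action Markov decision processes. *RAIRO-Oper. Res.* **53** (2019) 1749–1761.
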